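# The Limits of Knowledge Gain: Logical Obstructions to Synchronous Set Agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goubault, Ledent and Rajsbaum proved a knowledge gain theorem for simplicial models in which agents may die. They proposed using it to find a logical obstruction to $k$-set agreement in the synchronous crash model. We study how far this method can go for $k\ge2$, when atomic propositions describe the views of the agents. After $r\ge2$ rounds there is no obstruction in any bisimulation-invariant language, however the class of formulas in the theorem is enlarged. Obstructions reappear when positive formulas can name several worlds at once and atoms record the values that each agent has seen. With $n$ agents, $k+1$ input values and up to $t$ crashes, where $rk\le t<n/2$, the number of world variables needed is $(\Theta(nr/t))^{r(k-1)}$, with constants depending only on $k$. For fixed $k,r,t$ this is $\Theta(n^{r(k-1)})$, and $\Omega(n^{r-1})$ variables remain necessary with any number of input values.

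## 1 Introduction

Many impossibility proofs in distributed computing show that the agents cannot learn what they would need to know in order to solve a task. Simplicial models [9] make this argument formal, by interpreting epistemic logic on the complexes used in the topological theory of distributed computing.

**From morphisms to obstructions.** A protocol and a task are described by simplicial models $\mathcal P$ and $\mathcal T$, and a solution is a morphism $\mathcal P\to\mathcal T$. The *knowledge gain* theorem states that suitable formulas can be pulled back along morphisms. If one of them is valid in $\mathcal T$ but not in $\mathcal P$, the task is unsolvable. Such a formula is a *logical obstruction*.

**Set agreement with detectable crashes.** Goubault, Ledent and Rajsbaum [10] extended the theorem to impure complexes, where it holds for *guarded positive* formulas. Their motivating example is the synchronous crash model, and the problem they single out is to find an obstruction to set agreement there.

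The natural target is the theorem of Chaudhuri, Herlihy, Lynch and Tuttle [4]: with up to $t$ crashes among $n\ge t+k+1$ agents, $k$-set agreement needs $\lfloor t/k\rfloor+1$ rounds. One may hope to reach it by strengthening the knowledge gain theorem, for instance with distributed knowledge, common distributed knowledge or fixed points.

**Contributions.** We show that for $k\ge2$ these strengthenings cannot get past the first round, and we measure the expressive power that is missing. Throughout, atoms describe views. Our negative results hold for every choice of such atoms and every task model that allows all correct outcomes. Our constructions use atoms saying which values an agent has seen, and a task model that enforces the specification (Definition 1).

- In Section 3 we prove that, for $r\ge2$ rounds, no bisimulation-invariant property satisfying knowledge gain is an obstruction (Theorem 5). The threshold is sharp: for one round, with $t\ge k$ and enough agents and values, distributed knowledge suffices (Proposition 4).
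- We then give positive formulas variables ranging over worlds. Modal formulas use two such variables. For $k+1$ input values and $rk\le t<n/2$, Sections 4 and 5 show that the least number $w$ of variables in an obstruction satisfies
$$c_k\Big(\frac{nr}{2t}\Big)^{r(k-1)}\ \le\ w\ \le\ C_k\Big(\frac{8k\,nr}{t}\Big)^{r(k-1)}$$
for positive constants $c_k,C_k$ (Theorem 15). The upper bound is an explicit finite formula. The lower bound also applies to infinite formulas. Thus, for fixed $t\ge k$, proving the bound of [4] in this way takes $\Theta(n^{(k-1)\lfloor t/k\rfloor})$ variables.
- More input values make the task harder, so they could make an obstruction cheaper. We show that for $r\ge2$ and $t<n/2$, at least $\frac18\big(n(r-1)/2t\big)^{r-1}$ variables are needed with any number of values (Theorem 17).

**Related work.** Yagi and Nishimura [18], refining a formula of Nishida, gave obstructions to set agreement for one asynchronous round. Hoshino [12] used simulations to show that distributed knowledge gives no such obstruction for multi-round immediate snapshot. His result is the closest to ours, and Theorem 5 follows the same general method. Our bounds on the number of variables go beyond the modal setting, and we know of no published counterpart.

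Knowledge gain with crashes is developed further in [8, 15]. Nakai, Muramatsu and Nishimura [15] found an obstruction to consensus in one synchronous round, and left set agreement and multiple rounds open.

Nishimura [16] proves the unsolvability of wait-free set agreement in the epistemic $\mu$-calculus. He adds atoms for decisions, and interprets them in the protocol model through a hypothetical solution. That argument does not separate two fixed models, and our bounds do not apply to it. Limitations of a different class of arguments, extension-based proofs, are shown in [2] and, for synchronous systems, in [17].

Several of our tools have classical sources. The strategies of Section 5 are those of the existential pebble game [13]. The grid of Section 4 is a cubical relative of the Bermuda triangle of [4], and the averaging estimate is of the kind proved by Fekete [6]. Encoding a path in a Brouwer or Sperner instance is an idea found in [11, 5]. Arguments by expansion and closure are standard in proof complexity [3, 1].

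## 2 Background on simplicial models and synchronous protocols

**Simplicial models.** We follow [10]. Let $A$ be a set of $n$ agents, and let the set of atoms $\mathsf{At}$ be a disjoint union of sets $\mathsf{At}_a$, $a\in A$. For $B\subseteq A$, write $\mathsf{At}_B=\bigcup_{a\in B}\mathsf{At}_a$.

A *simplicial model* is a simplicial complex with a colouring $\chi$ of its vertices by agents, injective on simplexes, and a label $\ell(X)\subseteq\mathsf{At}$ on each facet $X$. The facets are the worlds, and $a$ is *alive* in $X$ if $a\in\chi(X)$. We write $X\sim_B Y$ if $B\subseteq\chi(X\cap Y)$. Distributed knowledge $D_B$ is the box modality of $\sim_B$, and $K_a=D_{\{a\}}$.

A *morphism* $f:\mathcal C\to\mathcal D$ is a colour-preserving simplicial map such that $\ell(X)$ and $\ell(Y)$ agree on $\mathsf{At}_{\chi(X)}$ whenever $X,Y$ are facets with $f(X)\subseteq Y$. A property of pointed models *satisfies knowledge gain* if, for all such $f,X,Y$, its truth at $(\mathcal D,Y)$ implies its truth at $(\mathcal C,X)$.

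A *guarded proposition* is a formula $\mathsf{alive}(B)\Rightarrow\psi$, where $\psi$ is propositional over $\mathsf{At}_B$. The *guarded positive* formulas are built from these with $\wedge$, $\vee$ and $K_a$. The theorem of [10] is that they satisfy knowledge gain.

**The synchronous crash model.** Fix $1\le t<n$, $r\ge1$ and a set of values $\mathsf{Val}=\{0,\dots,q-1\}$, where $q\ge k+1$. An *execution* of $r$ rounds consists of:

- an input in $\mathsf{Val}$ for each agent;
- sets of survivors $A=A_0\supseteq A_1\supseteq\dots\supseteq A_r$, with $|A_r|\ge n-t$;
- for each round $j\ge1$ and each $a\in A_j$, a set $H$ of agents that $a$ hears from, with $A_j\subseteq H\subseteq A_{j-1}$.

The *view* of an agent at time $0$ is its input. Its view at time $j$ is the family of views at time $j-1$ of the agents it hears from. The final configuration is the set of pairs $(a,\text{view of }a\text{ at time }r)$ with $a\in A_r$.

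The simplexes of the *protocol model* $\mathcal P$ are the non-empty subsets of final configurations. In particular, each facet is a final configuration. For a vertex $u$, let $\mathrm{seen}(u)$ be the set of values occurring in its view.

The atoms in $\mathsf{At}_a$ are arbitrary properties of the view of $a$, interpreted accordingly wherever $a$ is alive. Their truth values where $a$ is dead will not matter. An example is $\mathsf{seen}_a^i$, which says that the value $i$ occurs in the view of $a$.

**Task models.** A *decision* on a set of vertices of $\mathcal P$ is a function $\delta$ with $\delta(u)\in\mathrm{seen}(u)$ for all $u$. This is the usual validity condition, since a value that an agent has not seen might be nobody's input. A decision is *legal* on a simplex if it takes at most $k$ values there. The $k$-set agreement task is solvable if some decision on all of $\mathcal P$ is legal on every facet.

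The *outcome model* $\mathcal O$ has a facet $(X,\delta)=\{(u,\delta(u)):u\in X\}$, labelled $\ell(X)$, for each facet $X$ of $\mathcal P$ and each legal decision $\delta$ on $X$. We use it to make our results independent of how the task is presented.

**Definition 1.** A *task model* is a simplicial model $\mathcal T$ admitting a morphism $\mathcal O\to\mathcal T$. It is *faithful* if the atoms $\mathsf{seen}_a^i$ are available and there is a function $d$ from its vertices to $\mathsf{Val}$ such that, for every facet $Y$,
$$|d(Y)|\le k\qquad\text{and}\qquad \mathsf{seen}_{\chi(v)}^{d(v)}\in\ell(Y)\ \text{ for all }v\in Y.$$

For example, $\mathcal O$ is a faithful task model. When the atoms only describe inputs, the usual model of input–output pairs [9] is a task model, through the map that forgets all of a view except the agent's input.

For faithful $\mathcal T$, a morphism $f:\mathcal P\to\mathcal T$ exists exactly when the task is solvable. Indeed, $d\circ f$ is a solution. Conversely, a solution sends facets of $\mathcal P$ to facets of $\mathcal O$ with the same labels, and can be followed by $\mathcal O\to\mathcal T$.

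Both of our constructions use the following guarded proposition, where $U$ is a simplex of $\mathcal P$:
$$\theta_U\ :=\ \mathsf{alive}(\chi(U))\Rightarrow\bigvee\{\mathsf{seen}_{\chi(u)}^i : u\in U,\ i\notin\mathrm{seen}(u)\}.$$
It is false at every facet of $\mathcal P$ containing $U$. If it is false at a facet $Y$ of a faithful task model, then $\chi(U)\subseteq\chi(Y)$, and copying $d$ from $Y$ colour by colour *induces* a legal decision on $U$.

**Formulas with world variables.**

**Definition 2.** The *positive formulas* are given by
$$\varphi::=\theta(x)\ \mid\ x\not\sim_a x'\ \mid\ \textstyle\bigwedge\Psi\ \mid\ \bigvee\Psi\ \mid\ \forall x\,\varphi ,$$
where variables range over facets, $\theta$ is a guarded proposition, and $\Psi$ is a possibly infinite set of positive formulas. The *width* of a formula is its number of distinct variables. We write $w(\mathcal T)$ for the least width of a positive sentence that is true in $\mathcal T$ and false in $\mathcal P$, or $\infty$ if there is none.

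The formula $D_B\varphi$ at $x$ translates to $\forall x'\,(\bigvee_{a\in B}x\not\sim_a x'\vee\varphi(x'))$. So guarded positive formulas have width at most $2$, even with distributed and common knowledge added.

**Proposition 3.** *If there is a morphism $f:\mathcal C\to\mathcal D$, every positive sentence true in $\mathcal D$ is true in $\mathcal C$.*

*Proof.* For each facet $X$ of $\mathcal C$, choose a facet $\hat X\supseteq f(X)$. We show by induction that $\mathcal D\models\varphi(\hat X_1,\hat X_2,\dots)$ implies $\mathcal C\models\varphi(X_1,X_2,\dots)$. Guarded propositions are covered by [10]. For $x\not\sim_a x'$, note that $X\sim_aX'$ implies $\hat X\sim_a\hat X'$. Conjunction, disjunction and universal quantification preserve the implication. ∎

## 3 Modal obstructions

### 3.1 One round

For a single round, the proposal of [10] can be carried out with distributed knowledge.

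**Proposition 4.** *Let $r=1$, $2\le k\le t$ and $q\ge n\ge2k^2+k$, and let $\mathcal T$ be faithful. Some formula built from guarded propositions with $\vee$ and $D_B$ is valid in $\mathcal T$ but not in $\mathcal P$.*

*Proof.* For a facet $X$ of $\mathcal P$, put
$$\varphi_X^0=\theta_X,\qquad \varphi_X^{j+1}=\theta_X\vee\bigvee_{X'}D_{\chi(X\cap X')}\,\varphi^j_{X'},$$
where $X'$ ranges over the facets meeting $X$. By induction, $\varphi^j_X$ is false at $X$.

Let $A=\{0,\dots,n-1\}$, and let $X_0$ be the crash-free facet in which each agent $a$ has input $a$. We claim that $\varphi^k_{X_0}$ is valid in $\mathcal T$.

Suppose it fails at some facet. This induces a legal decision on $X_0$. Unfolding the formula, we may then move $k$ times to a facet of our choice that meets the current one. Each time we obtain a legal decision that agrees with the previous one on the intersection.

After $j$ moves we shall have crashed agents $v_1,\dots,v_j$, and disjoint sets of *witnesses* $W_1,\dots,W_j$, each of size $k+1$. An agent is *free* if it is neither crashed nor a witness. The current facet $X_j$ has the same inputs as $X_0$, and:

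- the survivors in $W_i$ miss exactly the messages of $v_1,\dots,v_{i-1}$, and decide $v_i$;
- the free agents miss exactly the messages of $v_1,\dots,v_j$.

There are at least $n-j(k+2)$ free agents. This number is positive for $j\le k$, and exceeds $k^2$ for $j<k$. Since a free agent misses every crashed agent, $X_j$ is indeed a facet.

If $j<k$, some $k+1$ free agents decide the same value $v_{j+1}\notin\{v_1,\dots,v_j\}$. Let them form $W_{j+1}$, and crash agent $v_{j+1}$. This defines $X_{j+1}$. The surviving witnesses keep their views, and hence their decisions.

In $X_k$ every $W_i$ has a survivor, so $v_1,\dots,v_k$ are all decided. A free agent decides yet another value, a contradiction. ∎

### 3.2 Two or more rounds

A *bisimulation* is a relation between the facets of two models that preserves labels and has the usual back-and-forth property for every $\sim_B$, $B\subseteq A$. Formulas with distributed knowledge, common distributed knowledge, fixed points and infinitary connectives are all invariant under bisimulation.

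**Theorem 5.** *Let $k\ge2$ and $r\ge2$, and let $\mathcal T$ be any task model. If a bisimulation-invariant property satisfies knowledge gain and holds at every world of $\mathcal T$, then it holds at every world of $\mathcal P$.*

*Proof.* We use two facts about a facet $X$ of $\mathcal P$.

(a) The input of an agent alive in $X$ has been seen at time $1$ by every vertex of $X$.

(b) A value seen at time $1$ by one vertex of $X$ is seen by every vertex of $X$, because it is relayed in round $2$.

Call a decision on $X$ *good* if there is a value $v$ such that the vertices not deciding $v$ all decide the same value, and have all seen $v$ at time $1$. A good decision takes at most two values, so it is legal. By (a), every facet has a constant decision, which is good.

Let $\delta$ be good on $X$, with associated value $v$, and let $X'$ be any facet. We find a good decision on $X'$ that agrees with $\delta$ on $X\cap X'$.

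- Suppose some vertex of $X\cap X'$ does not decide $v$. It has seen $v$ at time $1$, so by (b) we can assign $v$ to all of $X'\setminus X$. The result is good, with associated value $v$.
- Otherwise, let $v'$ be the input of an agent alive in $X'$, and assign $v'$ to all of $X'\setminus X$. By (a) the result is good, with associated value $v'$.

Let $\mathcal G$ be the submodel of $\mathcal O$ whose facets are the $(X,\delta)$ with $\delta$ good. The projection $(X,\delta)\mapsto X$ is onto, and preserves labels and the relations $\sim_B$. We have just proved its back property, so it is a bisimulation between $\mathcal G$ and $\mathcal P$.

The morphism $\mathcal O\to\mathcal T$ restricts to a morphism $\mathcal G\to\mathcal T$. Hence the property holds throughout $\mathcal G$ by knowledge gain, and throughout $\mathcal P$ by invariance. ∎

**Example 6.** Seven agents, four of which may crash, cannot solve $2$-set agreement in two rounds [4]. Yet their protocol model is bisimilar to a finite model that does map to the task model.

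## 4 An obstruction for the round lower bound

We now construct an obstruction with world variables. It describes a $k$-dimensional grid of executions, and needs about one variable for each point of a cross-section. The aim is therefore to make the grid small.

In this section $k\ge1$, $rk\le t$ and $n\ge t+k+1$. Put
$$s=\Big\lfloor\frac t{rk}\Big\rfloor,\qquad s'=\Big\lfloor\frac{n-t-1}k\Big\rfloor,\qquad b=\Big\lceil\frac ns\Big\rceil,\qquad b'=\Big\lceil\frac n{s'}\Big\rceil,\qquad L=(2b)^r\,b'.$$
Write $[M]=\{0,\dots,M\}$. A *block* is a non-empty subset of $[M]^k$ whose points differ pairwise by at most $1$ in each coordinate. We use a cubical form of Sperner's lemma (see [14]).

**Lemma 7.** *Let $c:[M]^k\to\{0,\dots,k\}$ be such that, for $1\le i\le k$, we have $c(z)\ne i$ if $z_i=0$, and $c(z)\ne0$ if $z_i=M$. Then $c$ takes all $k+1$ values on some block.*

*Proof.* Move $z$ by $-e_i$ if $c(z)=i\ge1$, and by $(1,\dots,1)$ if $c(z)=0$. Multilinear interpolation gives a continuous self-map of the solid cube, which has a fixed point by Brouwer's theorem. So a convex combination of the displacements on some block vanishes. Any $k$ of the $k+1$ possible displacements are linearly independent, so all of them occur. ∎

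### 4.1 A grid of executions

We need two operations on grids.

*Doubling.* For $z\in[2M]^k$, let $F(z)=\{y\in[M]^k:\|2y-z\|_\infty\le1\}$. Coordinate by coordinate, one checks:

**(D)** If $Z$ is a block, then $\bigcap_{z\in Z}F(z)$ is non-empty and $\bigcup_{z\in Z}F(z)$ is a block.

*Staggered rounding.* Suppose the agents are split into groups numbered $0,\dots,\beta-1$. For an agent $a$ in group $\gamma$, define $\pi_a:[\beta M]^k\to[M]^k$ by $\pi_a(p)_i=\lfloor(p_i+\gamma)/\beta\rfloor$. Then:

**(R)** If $Q$ is a block, so is $\{\pi_a(p):a\in A,\ p\in Q\}$. Moreover, $\pi_a$ is constant on $Q$ for all agents outside at most $k$ groups.

Indeed, if $p_i\in\{h,h+1\}$, then $p_i+\gamma$ lies between $h$ and $h+\beta$. The two choices of $p_i$ are rounded differently only by the group for which $\beta$ divides $h+1+\gamma$.

Both operations send a minimal coordinate to a minimal one, and a maximal coordinate to a maximal one.

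Given executions $E_y$ indexed by grid points, call an agent *stable* on a set $Q$ if it ends alive, with the same view, in all $E_y$ with $y\in Q$.

**Lemma 8.** *There are $r$-round executions $(E_y)_{y\in[L]^k}$, with inputs in $\{0,\dots,k\}$, such that:*

1. *if $y_i=0$ then no input in $E_y$ is $i$, and if $y_i=L$ then no input in $E_y$ is $0$;*
2. *every block has a stable agent.*

*Proof.* For $j=0,\dots,r$ we build a grid of $j$-round executions satisfying (1) for its own side length. For $j<r$, at most $(j+1)ks$ agents will be unstable on any block. At the stages $j<r$ we use $\beta=b$ groups of size at most $s$. At stage $r$ we use $\beta=b'$ groups of size at most $s'$.

At stage $0$ the grid is $[b]^k$, so that $\pi_a(p)\in\{0,1\}^k$. The input of $a$ in $E_p$ is the least $i$ with $\pi_a(p)_i=1$, or $0$ if there is none. Then (1) holds, and by (R) at most $ks$ agents are unstable on a block.

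Now let $(E_y)_{y\in[M]^k}$ be the grid of stage $j<r$. For $z\in[2M]^k$, let $S(z)$ be the set of agents stable on $F(z)$. For $p\in[2\beta M]^k$, consider the block
$$Z(p)=\{\pi_a(p):a\in A\}\subseteq[2M]^k.$$
By (D), we can choose $y\in\bigcap_{z\in Z(p)}F(z)$. Define $E'_p$ by adding one round to $E_y$, in which:

- the survivors are the agents in $\bigcap_{z\in Z(p)}S(z)$;
- a survivor $a$ hears exactly from $S(\pi_a(p))$.

Each set $S(\pi_a(p))$ contains the survivors, and consists of agents alive at the end of $E_y$. Every agent stable on the block $\bigcup_{z\in Z(p)}F(z)$ survives, so at most $(j+1)ks\le t$ agents have crashed in total. Thus $E'_p$ is an execution. It has the inputs of $E_y$, so (1) is inherited.

The new view of a survivor $a$ depends only on $z=\pi_a(p)$, because the agents in $S(z)$ have the same views throughout $F(z)$.

Let $Q$ be a block of the new grid. By (R) and (D), the union of the sets $F(z)$, for $p\in Q$ and $z\in Z(p)$, is a block of the old grid. An agent that is stable on it, and lies outside the $k$ exceptional groups of (R), is stable on $Q$. So at most $(j+2)ks$ agents are unstable on $Q$ if $j+1<r$. At the last stage the number is at most $rks+ks'\le n-1$, which gives (2).

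The final side length is $b\cdot(2b)^{r-1}\cdot2b'=L$. ∎

### 4.2 The formula

**Theorem 9.** *Let $k\ge1$, $rk\le t$ and $n\ge t+k+1$, and let $\mathcal T$ be faithful. Some finite positive sentence of width at most $2(L+1)^{k-1}$ is true in $\mathcal T$ and false in $\mathcal P$. If $t<n/2$, then $L\le4k\,(8k\,nr/t)^r$.*

*Proof.* Take the grid of Lemma 8. For each $z\in[2L]^k$, choose an agent $a_z$ stable on $F(z)$, and let $u_z$ be its vertex in these executions. Introduce a variable $x_y$ for each $y\in[L]^k$. Let $\Gamma$ be the following set of conditions, for all $z$:
$$\neg\theta_{\{u_z\}}(x_y)\quad\text{for }y\in F(z),\qquad\qquad x_y\sim_{a_z}x_{y'}\quad\text{for distinct }y,y'\in F(z).$$
In $\mathcal P$, we satisfy $\Gamma$ by taking for $x_y$ any facet that contains the final configuration of $E_y$.

Suppose facets $Y_y$ of $\mathcal T$ satisfy $\Gamma$. The facets $Y_y$ with $y\in F(z)$ share a vertex of colour $a_z$. Let $c(z)$ be the value of $d$ at this vertex. Then $c(z)\in\mathrm{seen}(u_z)$, so $c(z)$ is an input of $E_y$ for every $y\in F(z)$. By Lemma 8(1) and Lemma 7, $c$ takes $k+1$ values on some block $Z$. For $y\in\bigcap_{z\in Z}F(z)$ we get $|d(Y_y)|>k$, a contradiction.

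It remains to express that $\Gamma$ is unsatisfiable. List the variables lexicographically as $x_1,\dots,x_J$, and let $\Gamma_j$ be the conjunction of the conditions whose last variable is $x_j$. Each $\neg\Gamma_j$ is a disjunction of atomic positive formulas. The required sentence is
$$\forall x_1\big(\neg\Gamma_1\vee\forall x_2\big(\neg\Gamma_2\vee\dots\vee\forall x_J\,\neg\Gamma_J\big)\big).$$
Two points of a block are at most $\sum_{i<k}(L+1)^i<2(L+1)^{k-1}$ places apart in the list. So we can reduce the indices of the variables modulo $2(L+1)^{k-1}$ without changing the meaning.

Finally, $s\ge t/(2rk)$ gives $b\le2n/s\le4k\,nr/t$. If $t<n/2$, then $s'\ge(n-t)/(2k)\ge n/(4k)$, so $b'\le4k$. ∎

**Remark 10.** For $k=1$, the conditions only link consecutive points, through one agent each. The sentence is then the translation of a guarded positive formula of [10]. It expresses the classical chain argument for the $t+1$ round bound for consensus.

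## 5 Lower bounds on the width

From now on $k\ge2$. We write
$$\tau=\ln\frac n{n-t},\qquad \varepsilon_j=\Big(\frac\tau j\Big)^{j}\quad(j\ge1).$$
If $t<n/2$, then $\tau\le2t/n$.

### 5.1 Strategies and averaging

An *$m$-strategy* is a non-empty set of pairs $(\mathcal X,\delta)$, called *positions*. Here $\mathcal X$ is a set of at most $m$ facets of $\mathcal P$, and $\delta$ is a decision on their union that is legal on each of them. We require:

- *Restriction:* restricting a position to a subset of $\mathcal X$ gives a position.
- *Extension:* if $|\mathcal X|<m$ and $X$ is any facet, each position on $\mathcal X$ extends to a position on $\mathcal X\cup\{X\}$.

**Lemma 11.** *If there is an $m$-strategy, then $w(\mathcal T)>m$ for every task model $\mathcal T$.*

*Proof.* Let $\varphi$ be positive of width at most $m$, and let $(\mathcal X,\delta)$ be a position. Suppose $\varphi$ is false in $\mathcal P$ under an assignment of its free variables to members of $\mathcal X$. We claim that it is false in $\mathcal O$ when each assigned facet $X$ is replaced by $(X,\delta|_X)$.

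The replacement preserves labels, alive agents and the relations $\sim_a$, which settles the atomic cases. Conjunctions and disjunctions are immediate. A formula $\forall x\,\psi$ has at most $m-1$ free variables. We restrict the position to their values, extend it to a facet falsifying $\psi$, and apply the induction hypothesis.

Thus a positive sentence of width at most $m$ that is false in $\mathcal P$ is false in $\mathcal O$. By Proposition 3 it is false in $\mathcal T$. ∎

Our strategies rely on the fact that the agents can solve approximate agreement very precisely.

**Lemma 12.** *Let $0\le j<r$. Suppose each agent computes a number in $[0,1]$ from its view at time $j$, and in each later round takes the average of the numbers it hears. Then the final numbers on a simplex of $\mathcal P$ differ by at most $\varepsilon_{r-j}$.*

*Proof.* Fix an execution, and let $n_i=|A_i|$. Suppose the numbers $\xi_a$ held at time $i-1$ lie in an interval $I$. Every average taken in round $i$ gives weight at least $1/n_{i-1}$ to each member of $A_i$. So it belongs to
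$$\frac1{n_{i-1}}\sum_{a\in A_i}\xi_a+\Big(1-\frac{n_i}{n_{i-1}}\Big)I .$$
The length of the interval is thus multiplied by $1-n_i/n_{i-1}\le\ln(n_{i-1}/n_i)$. These logarithms sum to at most $\tau$, and the inequality of arithmetic and geometric means concludes. ∎

Apply this with $j=0$ to the indicator of each input value. We obtain a probability vector $g(u)$ on $\mathsf{Val}$ for each vertex $u$, such that
$$g(u)_i>0\ \Rightarrow\ i\in\mathrm{seen}(u),\qquad\qquad \|g(u)-g(u')\|_\infty\le\varepsilon_r\ \text{ for adjacent }u,u'. \tag{$*$}$$

When $q=k+1$, the points $g(u)$ lie in the standard $k$-simplex $\Delta$. A retraction of $\Delta$ onto its boundary with a small Lipschitz constant would solve the task. No retraction exists, but we shall maintain one near the images of any $m$ facets. We encode it by a flow.

### 5.2 Partial flows on a grid

Divide $C=[0,1]^k$ into $N^k$ equal closed *cells*, and call their $(k-1)$-faces *walls*. The *entrance* is the wall $[0,1/N]^{k-1}\times\{0\}$, and $o$ is the cell containing it.

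A *flow* on a set $S$ of cells assigns a number in $\{-1,0,1\}$ to each wall of each cell of $S$. This is the amount crossing the wall in the positive coordinate direction. We require that each cell of $S$ has net outflow $0$. Among the assigned walls that lie in $\partial C$, the entrance must carry $1$ and all others $0$.

There is no flow on the set of all cells. Call a flow on $S$ *safe* if it extends to a flow on $S\cup U$ for every set $U$ of at most $N^k/4$ cells.

**Lemma 13.** *The empty flow is safe, and restrictions of safe flows are safe. If $S\subseteq S'$ and $|S'|+1\le N^{k-1}/(16k)$, every safe flow on $S$ extends to a safe flow on $S'$.*

*Proof.* To extend the empty flow to $U$, send one unit from the entrance along a simple path to a cell outside $U$. The statement about restrictions follows from the definition.

For a set $R$ of cells, let $e(R)$ be the number of walls between a cell in $R$ and a cell outside $R$. We first check that
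$$|R|\le N^k/2\quad\Longrightarrow\quad|R|\le2N\,e(R).$$
Join each ordered pair of cells by the path that corrects the coordinates in order. At most $N^{k+1}$ of these paths cross a given wall in a given direction. At least $|R|N^k/2$ of them leave $R$, and the inequality follows.

Now choose $R$ minimising $e(R)$, subject to $R\supseteq S'\cup\{o\}$ and $|R|\le N^k/2$. The set $S'\cup\{o\}$ is a candidate, so
$$e(R)\le2k(|S'|+1)\le N^{k-1}/8 .$$
Hence $|R|\le N^k/4$, and the given safe flow extends to $R$. It suffices to prove that *every* flow on $R$ is safe, since we can then restrict to $S'$.

Fix a flow on $R$ and a set $U$ of at most $N^k/4$ cells, which we may take disjoint from $R$. For $V\subseteq U$, minimality gives $e(R\cup V)\ge e(R)$. This says that $V$ shares at least as many walls with cells outside $R\cup V$ as it does with $R$.

Form the adjacency multigraph of the cells outside $R$, and merge all cells outside $R\cup U$ into one vertex. Give each cell of $U$ a supply equal to the net amount it receives from $R$. Give the merged vertex the opposite of their total. By the previous paragraph, the total supply of any $V\subseteq U$ is at most the number of edges leaving $V$, in absolute value.

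This is the cut condition for routing the supplies with unit capacities. By the integral max-flow min-cut theorem [7], they can be routed with values in $\{-1,0,1\}$. This extends the flow to $R\cup U$. ∎

### 5.3 The case of $k+1$ values

We turn flows into partial retractions. Distances in $\Delta$ are measured in the $\ell_\infty$ norm of $\mathbb R^{k+1}$.

We use two standard facts. First, maps between $(k-1)$-spheres that have the same degree are homotopic (Hopf's theorem). Second, if a piecewise linear (PL) map from a subpolyhedron of a compact polyhedron to $\partial\Delta$ has a continuous extension, then it has a PL extension [19].

**Lemma 14.** *There are an affine copy of $C$ in the interior of $\Delta$ and a constant $\Lambda$, depending only on $k$, with the following property. For every $N$, each flow $f$ on a set $S$ of cells determines a map*
$$\Phi_f:(\Delta\setminus\operatorname{int}C)\cup\textstyle\bigcup S\longrightarrow\partial\Delta$$
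*such that:*

1. *$\Phi_f$ is the identity on $\partial\Delta$;*
2. *if $f'$ extends $f$, then $\Phi_{f'}$ extends $\Phi_f$;*
3. *$\Phi_f$ is $\Lambda N$-Lipschitz on each segment contained in its domain.*

*Proof.* Choose affine coordinates in which the box $C^+=[0,1]^{k-1}\times[-1,1]$ lies in the interior of $\Delta$. Its upper half is $C$. Fix a base point $\ast\in\partial\Delta$. Let $\psi:\mathbb R^{k-1}\to\partial\Delta$ be a PL map that equals $\ast$ outside the open unit cube, and has degree $\pm1$ on that cube modulo its boundary.

*Outside $C^+$.* Use the identity on $\partial\Delta$, the map $\psi$ on the bottom face of $C^+$, and $\ast$ on the rest of $\partial C^+$. For the right sign of the degree of $\psi$, the two boundary maps are homotopic. So they extend to a PL map on the shell $\Delta\setminus\operatorname{int}C^+$. This part does not depend on $N$.

*On the lower half of $C^+$.* For $y\in[0,1]^{k-1}$ and $0\le h\le1$, put
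$$\Phi_f(y,-h)=\psi\big((h+(1-h)N)\,y\big).$$
This agrees with the previous part, and is $O(N)$-Lipschitz. On $\partial C$ we now have a rescaled copy of $\psi$ on the entrance, and $\ast$ elsewhere.

*On the cells of $S$.* Orient the walls by their positive normals, and orient $\partial\Delta$ so that the map on the entrance has degree $1$. For each direction $i$ and each $\eta\in\{-1,0,1\}$, fix a PL map $\psi_{i,\eta}$ of degree $\eta$ on the unit wall normal to $i$, equal to $\ast$ on its boundary. Take $\psi_{i,0}$ constant and $\psi_{k,1}=\psi$. On a wall normal to $i$ that carries flow $\eta$, use a rescaled copy of $\psi_{i,\eta}$. This matches the values on $\partial C$.

The degree on the boundary of a cell of $S$ equals its net outflow, which is $0$. So the map extends over the cell. There are at most $3^{2k}$ boundary patterns. We fix one PL extension to the unit cube for each pattern, and rescale it by $1/N$.

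Properties (1) and (2) hold by construction. The pieces agree where they meet, and each is $O(N)$-Lipschitz on segments, with a constant depending only on $k$. This gives (3). ∎

We can now prove our main result.

**Theorem 15.** *For every $k\ge2$ there are constants $c_k,C_k>0$ such that the following holds when there are $q=k+1$ input values. For all $1\le t<n$, all $r\ge1$ and every task model $\mathcal T$,*
$$w(\mathcal T)\ \ge\ c_k\,(r/\tau)^{r(k-1)}.$$
*If moreover $rk\le t<n/2$ and $\mathcal T$ is faithful, then*
$$c_k\Big(\frac{nr}{2t}\Big)^{r(k-1)}\ \le\ w(\mathcal T)\ \le\ C_k\Big(\frac{8k\,nr}{t}\Big)^{r(k-1)}.$$

*Proof.* The second statement follows from the first and Theorem 9, since its hypotheses give $\tau\le2t/n$ and $n\ge t+k+1$.

For the first statement, enlarge $\Lambda$ so that, for every $N$, a set of diameter at most $1/(\Lambda N)$ meets at most $2^k$ cells. Put
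$$N=\Big\lfloor\frac1{(k+2)\Lambda\,\varepsilon_r}\Big\rfloor,\qquad m=\Big\lfloor\frac{N^{k-1}}{2^{k+5}\,k}\Big\rfloor .$$
Then $m+1\ge c_k\,\varepsilon_r^{-(k-1)}$ for a suitable $c_k>0$, so it is enough to show that $w(\mathcal T)>m$. This is trivial if $m=0$. Otherwise we construct an $m$-strategy.

For a set $\mathcal X$ of facets, let $S(\mathcal X)$ be the set of cells that meet the convex hull of $g(X)$ for some $X\in\mathcal X$. By $(*)$, each hull has diameter at most $\varepsilon_r$, so it meets at most $2^k$ cells. For $|\mathcal X|\le m$ we therefore have
$$|S(\mathcal X)|+1\le2^{k+1}m\le N^{k-1}/(16k).$$

The positions are the pairs $(\mathcal X,\delta_f)$, where $|\mathcal X|\le m$, $f$ is a safe flow on $S(\mathcal X)$, and $\delta_f(u)$ is the least index of a largest coordinate of $\Phi_f(g(u))$. Restriction and extension follow from Lemma 13 and Lemma 14(2). Two checks remain.

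*The function $\delta_f$ is a decision.* If $g(u)$ is in the interior of $\Delta$, then $u$ has seen all $k+1$ values, by $(*)$. Otherwise $\Phi_f(g(u))=g(u)$. A largest coordinate of $g(u)$ is positive, so $u$ has seen the corresponding value.

*It is legal on each $X\in\mathcal X$.* The convex hull of $g(X)$ lies in the domain of $\Phi_f$. So the points $\Phi_f(g(u))$, $u\in X$, are within $\Lambda N\varepsilon_r\le1/(k+2)$ of each other. Pick one of them. It lies in $\partial\Delta$, so one of its coordinates, say $i$, is zero. At all the points, coordinate $i$ is then at most $1/(k+2)$, whereas a largest coordinate is at least $1/(k+1)$. Hence no vertex of $X$ decides $i$.

Lemma 11 completes the proof. ∎

**Example 16.** With three input values and at most four crashes, $2$-set agreement among $n\ge7$ agents needs three rounds. For a faithful task model, the narrowest positive sentence that rules out two rounds has $\Theta(n^2)$ variables.

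### 5.4 Arbitrary sets of values

The number of values matters. For one round and fixed $t\ge k$, Theorem 15 requires $\Omega(n^{k-1})$ variables when $q=k+1$. When $q=n$ is large, Proposition 4 needs only two. We show that no such collapse occurs after the first round.

**Theorem 17.** *Let $k\ge2$ and $r\ge2$. For every number $q$ of values and every task model $\mathcal T$,*
$$w(\mathcal T)\ \ge\ \frac18\,\max\Big\{\Big(\frac{r-1}\tau\Big)^{r-1},\ \frac1q\Big(\frac r\tau\Big)^{r}\Big\}.$$

*Proof.* Let $\varepsilon=\min(\varepsilon_{r-1},q\,\varepsilon_r)$ and $m=\lfloor1/(8\varepsilon)\rfloor$. We construct an $m$-strategy.

We work in the graph formed by the vertices and edges of $\mathcal P$. The *span* of a non-empty set of vertices is its diameter in this graph plus one. We write $U^+$ for $U$ together with its neighbours. Then $\mathrm{span}(U^+)\le\mathrm{span}(U)+2$. Also, the span of a connected set is at most the sum of the spans of any sets that cover it.

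*Step 1: the vertices of a set of span at most $8m$ have seen a common value.* Let $u$ be a vertex whose agent has input $i$. Apply Lemma 12 with $j=1$ to the indicator of having seen $i$. In an execution producing $u$, all survivors of round $1$ have seen $i$, so the final number of $u$ is $1$. Every vertex at distance less than $1/\varepsilon_{r-1}$ from $u$ therefore has a positive number, and so has seen $i$.

Similarly, some coordinate of $g(u)$ is at least $1/q$. By $(*)$, every vertex at distance less than $1/(q\varepsilon_r)$ from $u$ has seen the corresponding value. Since $8m\le1/\varepsilon$, the claim follows.

*Step 2: the positions.* Let $h$ be a function from the vertices to $\mathbb N$ that changes by at most $1$ along edges. A *plateau* of $h$ is a pair $(j,K)$, where $j\ge1$ and $K$ is a connected component of $\{h\ge j\}$. A vertex *lies on* $(j,K)$ if it belongs to $K$ and has height exactly $j$.

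A *landscape* is such a function $h$ together with, for each plateau $(j,K)$, a value seen by all of $K$. Each vertex of positive height decides the value of the plateau it lies on.

The vertices of a facet have at most two heights, and those of equal positive height lie on the same plateau. So the decision is legal on each facet where $h$ is positive. The positions are the pairs $(\mathcal X,\delta)$, with $|\mathcal X|\le m$, that come from a landscape positive on $\bigcup\mathcal X$. They include the empty position and are closed under restriction.

*Step 3: a minimal landscape is small.* Let $(\mathcal X,\delta)$ be a position with $|\mathcal X|<m$, and put $S=\bigcup\mathcal X$. Choose a landscape for it that minimises $\sum_uh(u)$. It has two properties.

(a) *Some vertex of $S$ lies on each plateau $(j,K)$.* Otherwise, subtract $1$ from $h$ on $K$. Every edge leaving $K$ joined heights $j$ and $j-1$, so the condition on edges is preserved. The plateau $(j,K)$ disappears, those above it move down one level, and the others are unchanged. Keeping their values gives a smaller landscape for the same position.

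(b) *Each vertex $u\notin S$ of positive height has a higher neighbour.* Otherwise, subtract $1$ from $h(u)$. Only the plateau on which $u$ lay changes. It loses $u$, and its remaining components inherit its value. Again we get a smaller landscape for the same position.

Split each facet of $\mathcal X$ by height into at most two *pieces*. There are at most $2(m-1)$ pieces, each of span at most $2$. We claim that, for every plateau $(j,K)$,
$$\mathrm{span}(K^+)\le4\cdot(\text{number of pieces contained in }K).$$

We use downward induction on $j$. Let $p$ be the number of pieces lying on $(j,K)$, and $p'$ the number of other pieces in $K$. By (b), $K$ is covered by these $p$ pieces and by the sets $K'^+$, for the plateaus $(j+1,K')$ with $K'\subseteq K$. Hence $\mathrm{span}(K^+)\le2p+4p'+2$. Since $p\ge1$ by (a), this is at most $4(p+p')$.

*Step 4: extension.* Given a facet $X$, let $U=X\cup\{h\ge1\}^+$. By Step 3, each component of $U$ has span at most $2+8(m-1)\le8m$. By Step 1, its vertices have seen a common value.

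Add $1$ to $h$ on $U$. The condition on edges is preserved, since a vertex of $U$ with a neighbour outside $U$ had height $0$. The old plateaus move up one level and keep their values. The new plateaus at level $1$ are the components of $U$, and we give each of them a common value. The resulting landscape is positive on $X$ and extends $\delta$.

Lemma 11 gives $w(\mathcal T)\ge m+1\ge1/(8\varepsilon)$. ∎

For $k=2$, faithful $\mathcal T$ and fixed $q$, $r\ge2$ and $t\ge2r$, Theorems 9 and 17 together give $w(\mathcal T)=\Theta(n^r)$.

## 6 Conclusion

With atoms recording the values seen, the knowledge gain theorem of [10] proves the round lower bound for consensus. With distributed knowledge and enough agents and values, it also handles one round of set agreement. For $k\ge2$ it cannot be improved to handle a second round within any bisimulation-invariant language over the views. Variables for worlds remove this limitation. With $k+1$ input values and fixed $r$ and $t\ge rk$, the number needed is $\Theta(n^{r(k-1)})$.

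Two quantitative questions remain. With more than $k+1$ input values, and $k,r,t$ fixed, our general bounds are $\Omega(n^{r-1})$ and $O(n^{r(k-1)})$, and they do not match. The flow argument uses the fact that the legal sets of decisions form a single sphere, whereas with more values they form a wedge of spheres. We have also not matched the bounds when almost all agents may crash.
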